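# Sample Complexity for Topology Estimation in Networks of LTI Systems with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study a tree of linear, time-invariant (LTI) filters driven by Gaussian noise, in which most of the $p$ nodes cannot be measured. Call the multiple coherence between a node and its measured descendants the *visibility* of the node. We prove that the topology can be recovered in polynomial time from one sample path of length $p^{o(1)}/\xi$, provided that for every two nearby nodes the product of their visibilities reaches $\xi$ at some frequency. The frequency may change from pair to pair. We also prove a converse for every individual network. The two bounds give the exact polynomial exponent for all layered networks, and for trees of any shape whose gains peak at a common frequency. The problem does not reduce to a static one: some networks are learned from $p^{o(1)}$ samples although every single frequency requires polynomially many. The proof combines beamforming with repeated analytic continuation.

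## I. Introduction

Consider a large tree of cables and filters that carries a signal from one feed to many terminals. The feed and the terminals are metered, but the junctions are buried and no map has survived. Every link attenuates, delays and distorts the signal in its own way, and adds noise. How long must we record the meters before we can draw the map?

Tan and Willsky [1] posed this question for trees in which all $p$ nodes are measured. They obtained the bound $O(\log^{1+\varepsilon}p)$ under a normality assumption on the coherence estimates. Hidden nodes change the problem. A junction may lie $\log p$ hops from the nearest meter, so that its coherence with each meter is polynomially small. To hear it well we must add many meters in phase, and the phases are unknown. Moreover, the filters determine the frequencies at which a junction can be heard at all, and these frequencies vary over the tree.

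This paper makes three contributions. First, we give a polynomial-time algorithm whose sample complexity is governed by the best frequency for each local pair of nodes. Degrees, depth and the set of measured nodes are unrestricted, apart from an identifiability condition and a measured root, and the filters need not be minimum phase. Second, we prove a converse that yields exact exponents for broad families. For example, a binary tree of filters with a common magnitude response is learnable from $p^{o(1)}$ samples if and only if the peak gain reaches the half-power level $1/\sqrt2$. Third, we separate the dynamic problem polynomially from its restriction to any one frequency. The algorithm measures phases in a band where a junction is audible and continues them analytically into bands where it is not. The main technical point is that this ill-conditioned step can be repeated many times at small cost.

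For fully measured networks, Materassi and Innocenti [2] proved consistency on trees, and [3], [4] give logarithmic sample bounds on other graphs. Work on dynamic networks with hidden nodes [5], [6] has concentrated on identifiability and consistency. We know of no result that determines the sample complexity when the hidden part is deep. For latent trees with independent samples, the bounds for pairwise methods are exponential in the depth [7], [8]. Mossel [9] and Daskalakis, Mossel and Roch [10] established a transition from logarithmic to polynomial sample size at the Kesten–Stigum threshold. The closest work is by Mossel, Roch and Sly [11]. For balanced static Gaussian trees they proved an $O(\log^2p)$ bound on one side of this threshold and a polynomial lower bound on the other. From [9], [11] we take the idea of alternately estimating hidden signals and distances, with fresh data in each round. We also use flow-weighted estimators [12], a known rule for completing tree metrics [13], flat-top lag windows [14], and the classical Hölder stability of analytic continuation (see [15]).

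## II. Preliminaries and System Model

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree with at most $p$ nodes, rooted at node 1. Let $W_j$, $j\in\mathcal V$, be independent zero-mean stationary Gaussian processes with autocovariances $c_j$ and power spectral densities (PSDs) $S_j$. Put $X_1=W_1$ and, for a child $j$ of $i$,
$$X_j[n]=(h_j*X_i)[n]+W_j[n],\qquad n\in\mathbb Z, \tag{1}$$
where $h_j$ is a real causal filter with frequency response $H_j$. We assume that, for a constant $K$,
$$|h_j[n]|,\ |c_j[n]|\le Ke^{-|n|/K},\qquad \tfrac1K\le|H_j(\omega)|\le1-\tfrac1K,\qquad S_j(\omega)\ge\tfrac1K. \tag{2}$$

We observe $X_a[0],\dots,X_a[N-1]$ for $a$ in a set $\mathcal O$ of *measured* nodes. The root is measured, and every other node is either measured or has at least two children. (A hidden node with one child cannot be told apart from a single edge.) Denote this class of networks by $\mathfrak N(p,K)$. The goal is to recover $\mathcal T$ up to relabeling of the hidden nodes.

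Let $\Phi_{ab}(\omega)=\sum_\tau \mathbb E[X_a[\tau]X_b[0]]e^{-\mathrm i\omega\tau}$ and $\Phi_a=\Phi_{aa}$. Let $\mathcal O_u$ be the set of measured nodes in the subtree of $u$. The *visibility* of $u$ is
$$s_u(\omega):=\Phi_{u\mathcal O_u}\Phi_{\mathcal O_u}^{-1}\Phi_{\mathcal O_uu}/\Phi_u\in(0,1].$$
Write $H_{u\to z}$ for the product of the filters from $u$ down to $z$. Then $\Phi_u/s_u$ is the least PSD of an estimate $\sum_{a\in\mathcal O_u}\theta_aX_a/H_{u\to a}$ with $\sum_a\theta_a=1$. Hence
$$\frac{\Phi_u}{s_u}=\Phi_u+\min_\theta\sum_{z}\Big|\sum_{a\in\mathcal O_z}\theta_a\Big|^2\frac{S_z}{|H_{u\to z}|^2}, \tag{3}$$
where $z$ runs over the proper descendants of $u$. Our bounds involve
$$\xi_r:=\min_{u,v:\ \mathrm{dist}(u,v)\le r}\ \max_\omega\ s_u(\omega)s_v(\omega), \tag{4}$$
where $\mathrm{dist}$ counts hops and $u=v$ is allowed. Note that the maximum over frequency is inside the minimum.

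Throughout, $c,C>0$ denote constants that depend only on $K$, and $p$ is larger than a constant that depends only on $K$.

## III. An Algorithm to Estimate the Topology Via Beamforming and Continuation

The algorithm relies on the following description of the spectrum.

**Lemma 3.1 (Structure of the Spectrum):** There are an open ellipse $\Omega$ with foci $0,2\pi$ and constants $0<d_-<d_+$, depending only on $K$, such that for all $a,b\in\mathcal V$,
$$\Phi_{ab}=\exp(\nu_a+\nu_b+\ell_{ab}),\qquad \ell_{ab}=-d_{ab}+\mathrm i(\varphi_a-\varphi_b). \tag{5}$$
The functions $\nu_a,d_{ab},\varphi_a$ are real on $\mathbb R$, and $\nu_a,d_{ab}$ are $2\pi$-periodic. For each real $\omega$, $d$ is a path metric on $\mathcal T$ with edge lengths in $[d_-,d_+]$. All these functions are analytic on a horizontal strip containing $\Omega$, where $|\nu_a|\le C$ and $|\ell_{ab}'|\le C\,\mathrm{dist}(a,b)$. All cross-covariances, and the impulse responses of all $H_{u\to z}$, are bounded by $Ce^{-c|n|}$.

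The proof is in the Appendix. The algorithm takes as input $K$, $p$, a confidence level $\delta\le1/e$, and an integer $r$ with $20\le r\le\sqrt{\log p}$. It does not need $\xi_r$. For large constants $C_0,C_1$, set
$$R_0=\lceil C_0\log p\rceil,\quad \rho=d_+(R_0+1)+1,\quad R=\lceil(\rho+1)/d_-\rceil+2,\quad q=R^2,$$
$$\lambda=\lfloor r/4\rfloor,\quad T=\lceil\lambda^{-1}\log_2p\rceil,\quad k=\lceil C_1\log R\rceil,$$
$$\Gamma_t=R^{3t+5},\quad \Lambda=R^{3T+6},\quad \zeta=\Lambda^{-k-1},\quad \eta=\Lambda^{-k^2}.$$
Then
$$\log(1/\eta)=\Theta\big((\log\log p)^3(\log p)/r\big),\qquad r\ll\log(1/\eta)\ll q. \tag{6}$$
Split $[0,2\pi]$ into $R$ equal *cells*, and fix a uniform *grid* with mesh between $\eta^2/2$ and $\eta^2$.

The algorithm maintains a growing set of *known* pairs of measured nodes. Each known pair has a polynomial *record* $\hat\ell_{ab}$. On $\mathbb R$ we put $\hat d_{ab}=-\mathrm{Re}\,\hat\ell_{ab}$ and $\hat\ell_{ba}=\overline{\hat\ell_{ab}}$. Steps 3–6 form a *round*. They are run for $t=1,\dots,T$, using block $t$ of the data and $\Gamma=\Gamma_{t-1}$.

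1) *Estimate the spectrum.* Cut the data into $2(T+1)$ blocks, each with $L$ segments of length $M=8q+1$. Discard every second block and number the rest $0,\dots,T$. Let $f$ be the symmetric binomial distribution on $\{-q,\dots,q\}$, and let $\tilde f=f*\mathbf 1_{[-3q,3q]}$. In each block, with $n_l$ the center of segment $l$, compute
$$U_l=\sum_nf[n]e^{-\mathrm i\omega n}X_{\mathcal O}[n_l+n],\quad V_l=\sum_n\tilde f[n]e^{-\mathrm i\omega n}X_{\mathcal O}[n_l+n],\quad \hat\Phi(\omega)=\frac1L\sum_lU_lV_l^*.$$

2) *Initialize.* Using block 0, find for each $a\in\mathcal O$ a real polynomial $\hat\nu_a$ of degree at most $q$ that is bounded by $R^4$ on $\Omega$ and within $\zeta$ of $\frac12\log|\hat\Phi_{aa}|$ on the grid. Declare $(a,a)$ known, with record $0$.

3) *Form arrays.* A *junction* is a triple $(a_1,a_2,a_3)$ of measured nodes, not necessarily distinct, whose pairs are known and have $\hat d(0)\le2d_+R+1$. It represents the median $x$ of the three nodes. For each $a$ that forms known pairs with all three, put
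$$\hat d_{ax}:=\hat d_{aa_3}-\tfrac12(\hat d_{a_1a_3}+\hat d_{a_2a_3}-\hat d_{a_1a_2}).$$
For $i=1,2$, the *array* $A_i$ is $\{a_i\}$ if $\hat d_{a_ix}(0)<d_-/2$. Otherwise it consists of those $a$ for which, at $\omega=0$,
$$\hat d_{ax}\le\rho,\qquad \hat d_{ax}+\hat d_{a_ix}-\hat d_{aa_i}\ge d_-. \tag{7}$$
Discard the junction if one of its arrays is empty or contains an unknown pair.

4) *Beamform.* For an array $A$ and a cell $I$, evaluate $\hat Q_{aa'}=\exp(\hat d_{ax}+\hat d_{a'x}-\hat d_{aa'})$ at the midpoint of $I$. Solve the linear program
$$\hat E(A,I)=\min_\theta\max_{a\in A}(\hat Q\theta)_a$$
over probability vectors $\theta$ on $A$. Set
$$w_a(\omega)=\theta_ae^{-\hat\mu_a(\omega)},\qquad \hat\mu_a=\hat\nu_a-\hat d_{ax}+\mathrm i\,\mathrm{Im}\,\hat\ell_{aa_1}.$$
Take two junctions $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$, and an array $A$ of the first and $B$ of the second. Choose the cell $I$ that minimizes $\hat E(A,I)\hat E(B,I)$. With the corresponding weights $w,w'$, compute $\hat Z=\sum_{a,b}w_a\overline{w'_b}\hat\Phi_{ab}$. Call $(A,B)$ *audible* if
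$$\hat E(A,I)\hat E(B,I)\le L\eta^3/\log(1/\delta) \tag{8}$$
and $|\hat Z|\ge e^{-d_+r}/2$ at every grid point of $I$.

5) *Continue to all frequencies.* For an audible pair, unwrap $\log\hat Z$ along the grid points of $I$, starting from the principal value. Seek polynomials $F,G$ of degree at most $q$ such that
$$\sup_\Omega|F|\le R^4,\quad \sup_\Omega|G|\le\Lambda^{k+1},\quad \sup_{[0,2\pi]}|G|\le100\Gamma\zeta,\quad |F+G-\log\hat Z|\le\eta, \tag{9}$$
the last at the grid points of $I$. Suppose that all four pairs $(A_i,B_j)$ are audible and have solutions $F_{ij}$, and that the real parts of these agree within $d_-/2$ on the grid. Then declare $(a_1,b_1)$ known, if it is new, with record $F_{11}-\hat d_{a_1x}-\hat d_{b_1y}$. Here $y$ is the median of the second junction.

6) *Complete.* Perform $\lceil\log_22R\rceil$ parallel sweeps of the following rule. Let $(a,b)$ be unknown, and let the other five pairs among $a,b,a',b'$ be known. If $\hat d_{ab'}+\hat d_{a'b}-\hat d_{aa'}-\hat d_{bb'}\ge d_-$ at $\omega=0$, declare $(a,b)$ known with record $\hat\ell_{ab'}+\hat\ell_{a'b}-\hat\ell_{a'b'}$.

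7) *Output.* After round $T$, take all triples whose pairs are known and have $\hat d(0)\le3d_+\log_2p$. Work at $\omega=0$, and estimate the distance from each member to the median by the three-point formula. For two triples whose nine cross pairs are known, put
$$\hat d_{xy}=\max_{i,j}\,(\hat d_{a_ib_j}-\hat d_{a_ix}-\hat d_{b_jy}).$$
Identify triples with $\hat d_{xy}<d_-/2$, label the class of $(a,a,a)$ by $a$, and return a minimum spanning tree $\hat{\mathcal T}_N$ of the classes.

**Proposition 3.2 (Computational Complexity):** If $N\ge\eta^{-3}$, the algorithm takes $\mathrm{poly}(p,N)$ arithmetic operations.

*Proof:* There are at most $p^6$ pairs of junctions and $O(N)$ grid points. Steps 2, 4 and 5 solve linear or convex programs of polynomial size, whose constraints can be checked in polynomial time. Whenever the analysis needs a fitting problem to be feasible, it is feasible with a margin of order $\eta$, so the ellipsoid method applies. The other steps are enumerations. ∎

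## IV. Sample Complexity and Proof Outline

### A. Upper and Lower Bounds

**Theorem 4.1 (Sample Complexity):** For every network in $\mathfrak N(p,K)$, the algorithm satisfies $\mathbb P(\hat{\mathcal T}_N=\mathcal T)\ge1-\delta$ whenever
$$N\ \ge\ \frac1{\xi_r}\exp\Big(\frac{C(\log\log p)^3\log p}{r}\Big)\log\frac1\delta. \tag{10}$$
In particular, $p^{o(1)}\xi_r^{-1}\log(1/\delta)$ samples suffice for $r=\lceil(\log\log p)^4\rceil$.

**Theorem 4.2 (Converse):** There is a constant $K'$, depending only on $K$, with the following property. For every network in $\mathfrak N(p,K)$ that has a pair of siblings, there is a network in $\mathfrak N(p+1,K')$ with the same measured nodes and a different topology, such that any estimator that is correct with probability at least $3/4$ on both requires
$$N\ge c/\xi_2-C\log p.$$

Up to a factor $p^{o(1)}$, the two bounds differ only in the radius, $(\log\log p)^4$ against $2$. For the following families the radius does not matter. Call a network *layered* if:

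- all leaves have the same depth $D$, and only the root and the leaves are measured;
- each node of height $i$ has $b_i\ge2$ children, joined to it by filters with a common magnitude $G_i(\omega)$.

The phases and noise spectra may differ from edge to edge.

**Corollary 4.3 (Exact Exponents):** In each of the following cases $\xi_r\ge p^{-o(1)}\xi_2$, so the two theorems match up to a factor $p^{o(1)}$.

(a) The tree is arbitrary and all the $|H_j|$ attain their maxima at a common frequency. This holds, for instance, if all impulse responses are nonnegative.

(b) The network is layered. In this case the sample complexity is
$$p^{\pm o(1)}\ \max_{0\le m<D}\ \min_\omega\ \max_{0\le j\le m}\ \prod_{i=j+1}^m\big(b_iG_i(\omega)^2\big)^{-2}. \tag{11}$$

If $b_i=b$ is fixed, $G_i=G$, and $p$ is the number of nodes, then (11) equals $p^{\alpha+o(1)}$ with
$$\alpha=2\max\big\{0,\,-\log_b(b\|G\|_\infty^2)\big\}.$$
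Thus the Kesten–Stigum threshold of a dynamic network is set by the $H_\infty$ norm, however small the average gain may be. When the filters vary with the height, the order of the operations in (11) matters.

**Corollary 4.4 (No Single Frequency Suffices):** There are layered networks with $p$ nodes, $p\to\infty$ and $K$ fixed, that are recovered from $p^{o(1)}$ samples and have the following property. For every $\omega$, an estimator given independent complex Gaussian vectors with covariance $\Phi_{\mathcal O}(\omega)$ requires, in the sense of Theorem 4.2, at least $cp^{0.16}$ of them.

### B. Proof Outline

Theorem 4.1 rests on four lemmas, proved in the Appendix. For an analytic function $\varepsilon$ on $\Omega$, let
$$\|\varepsilon\|:=\max\Big\{\sup_\Omega|\varepsilon|,\ \zeta^{-1}\sup_{[0,2\pi]}|\varepsilon|\Big\}.$$
The *error* of $\hat\nu_a$ or $\hat\ell_{ab}$ is its distance from $\nu_a$ or $\ell_{ab}$ in this norm, modulo constants in $2\pi\mathrm i\mathbb Z$. Conjugates, real parts and imaginary parts are taken on $\mathbb R$ and then extended analytically. These operations do not increase the norm.

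The lemmas concern round $t$. We assume in them that the blocks are independent, that $L\ge C\eta^{-3}\xi_r^{-1}\log(1/\delta)$, and that all errors at the start of the round are at most $\Gamma=\Gamma_{t-1}$. Since $\Gamma\zeta=o(1)$, all estimated distances are then within $o(1)$ of the true ones.

Let the $i$th *branch* of a junction be $\{x\}$ if $a_i=x$, and otherwise the component of $\mathcal T-x$ that contains $a_i$. In the second case, the true value of the last expression in (7) is at least $2d_-$ on the branch and at most $0$ off it. So $A_i$ lies in the $i$th branch, within $R-2$ hops of $x$.

Let $Z$ be defined as $\hat Z$, with $\Phi$ in place of $\hat\Phi$. By (5),
$$Z=e^{\psi}\sum_{a\in A,\,b\in B}\theta_a\theta_b'\,e^{\Delta_{ab}-\varepsilon_{ab}},\qquad \psi=-d_{xy}+\mathrm i(\varphi_{a_1}-\varphi_{b_1}). \tag{12}$$
Here $\Delta_{ab}=d_{ax}+d_{xy}+d_{yb}-d_{ab}$, and $\varepsilon_{ab}$ is the error in $\hat\mu_a+\overline{\hat\mu'_b}$, so that $\|\varepsilon_{ab}\|\le9\Gamma$.

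Whether the walk $a\to x\to y\to b$ backtracks depends only on the two branches. If it does not, all the $\Delta_{ab}$ vanish and we call $(A,B)$ *aligned*. Otherwise all the $\Delta_{ab}$ are at least $2d_-$. At least one of the four pairs $(A_i,B_j)$ is aligned, because the two branches of a junction are distinct unless both equal $\{x\}$.

**Lemma 4.5 (Concentration of Array Outputs):** With conditional probability at least $1-\delta/(2T+2)$, every pair of arrays that satisfies (8) has $|\hat Z-Z|\le\eta e^{-d_+r}/100$ at the grid points of its cell.

The remaining lemmas hold on this event.

**Lemma 4.6 (Continuation Without Compounding):** For an audible aligned pair, (9) is feasible, and every solution satisfies $\|F-\psi\|\le200\Gamma$ modulo $2\pi\mathrm i\mathbb Z$.

This is the central step. Continuation from one cell turns a small error $\epsilon$ into $\epsilon^{c/\log R}$. If the calibration errors $\varepsilon_{ab}$ were treated as noise, all accuracy would be lost after a few rounds. These errors, however, are themselves analytic. To a very high order their effect can be represented by the nuisance term $G$ in (9), so it is not amplified.

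**Lemma 4.7 (Growth of the Errors):** At the end of the round, all errors are at most $R^3\Gamma=\Gamma_t$.

Call a pair of measured nodes *close* if both lie within $R$ hops of their lowest common ancestor.

**Lemma 4.8 (Progress):** Suppose that at the start of the round every close pair whose lowest common ancestor $w$ has $|\mathcal O_w|\le n$ is known. Then the same holds at the end of the round with $2^\lambda n$ in place of $n$.

After $T$ rounds all close pairs are therefore known accurately, and Step 7 recovers the tree.

## V. Conclusion

We have shown that the hidden part of a tree of LTI systems can be recovered once nearby nodes are jointly visible at some frequency, which may vary over the tree. For layered networks and for networks with a common peak, this determines the exponent of the sample complexity. Three questions remain. First, for general networks we have not closed the gap between $\xi_2$ and $\xi_r$. Second, our results are asymptotic, and the factor $p^{o(1)}$ exceeds the polylogarithmic factors known for fully measured trees [1] and static trees [11]. Third, the continuation step uses the absence of zeros on the unit circle, so filters with notches need a different argument.

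## Appendix

We use two facts about Gaussian vectors. If $m=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le1/2$, then the formula for the relative entropy and Pinsker's inequality give, in both the real and the circular complex case,
$$d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le m. \tag{13}$$
Also, writing (1) in matrix form gives $\Phi_{\mathcal V}^{-1}=(I-H)^*S^{-1}(I-H)\preceq2KpI$. So the covariance matrix of any set of samples is at least $I/(2Kp)$.

**Proof of Lemma 3.1.** By (2), the functions $H_j$ and $S_j$ are analytic, with bounded derivatives, on a fixed strip. On a narrower strip, $\frac1{2K}\le|H_j|\le1-\frac1{2K}$. The recursion
$$\Phi_j(z)=H_j(z)\overline{H_j(\bar z)}\,\Phi_i(z)+S_j(z)$$
then gives $|\Phi_j|\le C$ there. Since $\Phi_j\ge1/K$ on $\mathbb R$, we have $\mathrm{Re}\,\Phi_j\ge\frac1{2K}$ on a still narrower strip.

Put $\nu_j=\frac12\log\Phi_j$, and let $\varphi_j$ be a continuous argument of $H_{1\to j}$. Give the edge $(i,j)$ the length
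$$\nu_j-\nu_i-\log|H_j|=-\tfrac12\log(1-S_j/\Phi_j).$$
The left side is bounded above and the right side is bounded away from zero. If $w$ is the lowest common ancestor of $a$ and $b$, then $\Phi_{ab}=H_{w\to a}\overline{H_{w\to b}}\,\Phi_w$, which is (5). The derivative bound follows by summing over edges. Finally, $\Phi_{ab}$ and $H_{u\to z}$ are bounded by $C$ on the strip, so their Fourier coefficients decay as stated. ∎

**Proof of Lemma 4.5.** Condition on the earlier blocks, which determine the weights. Fix a pair of arrays and a grid point $\omega$ of its cell.

The mean of $\hat\Phi$ is the PSD computed with the lag window $f*\tilde f$. This window takes values in $[0,1]$ and equals $1$ on $[-q,q]$. Since $\sum_a|w_a|\le e^{CR}$, the bias of $\hat Z$ is at most $e^{CR-cq}$.

Consider the process $\sum_aw_a(\omega)X_a[n]$, with $\omega$ fixed. The distances involved are $CR$-Lipschitz in frequency, and the cell has length $2\pi/R$. So for $|\sigma|\le\pi$, its PSD at $\omega+\sigma$ is at most
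$$\sum_{a,a'}|w_a||w_{a'}||\Phi_{aa'}(\omega+\sigma)|\le Ce^{CR|\sigma|}\,\theta^{\mathsf T}\hat Q\theta\le Ce^{CR|\sigma|}\hat E(A,I).$$
The squared frequency response of $f$ is $\cos^{4q}(\sigma/2)\le e^{-q\sigma^2/2}$. Since $q=R^2$, its product with this PSD is at most $C\hat E(A,I)$. By Parseval's identity, the vector $(w^{\mathsf T}U_l)_{l\le L}$ has a covariance matrix of norm at most $C\hat E(A,I)$. The same argument bounds the norm for $(w'^{\mathsf T}V_l)_{l\le L}$ by $Cq^2\hat E(B,I)$.

The real and imaginary parts of $L\hat Z$ are therefore quadratic forms in a standard Gaussian vector, with rank $O(L)$ and norm at most $\beta=Cq\,(\hat E(A,I)\hat E(B,I))^{1/2}$. By the Hanson–Wright inequality [16], for $1\le\tau\le L$,
$$\mathbb P\big(|\hat Z-\mathbb E\hat Z|>C\beta\sqrt{\tau/L}\big)\le4e^{-\tau}.$$
Take $\tau=C\log(p/(\eta\delta))\le CR^2\log(1/\delta)$, and apply a union bound over pairs of arrays and grid points. By (8), the total deviation is at most $CR^3\eta^{3/2}+e^{CR-cq}$. By (6), this is less than $\eta e^{-d_+r}/100$. ∎

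**Proof of Lemma 4.6.** We first record two classical facts.

(i) *Let $\Psi$ be analytic with $|\Psi|\le B$ on $\Omega$. Its Chebyshev truncation of degree $q$ is bounded by $(2q+2)B$ on $\Omega$, and is within $CBe^{-cq}$ of $\Psi$ on $[0,2\pi]$.* This follows from the geometric decay of the Chebyshev coefficients [17, Ch. 8].

(ii) *If $|\Psi|\le1$ on $\Omega$ and $|\Psi|\le\epsilon<1$ on a cell $I$, then $|\Psi|\le\epsilon^{c/\log R}$ on $[0,2\pi]$.*

To see (ii), let $\Omega$ contain the closed $\kappa$-neighborhood of $[0,2\pi]$, and let $z_0$ be the midpoint of $I$. The Green function $g$ of $\mathbb C\setminus I$ with pole at infinity vanishes on $I$. It equals $\log(4|z-z_0|/|I|)+o(1)$ for $|z-z_0|\ge\kappa/2$. Let $g_*$ be its minimum on the circle $|z-z_0|=\kappa$. The maximum principle gives $\log|\Psi|\le(1-g/g_*)\log\epsilon$ inside this circle. Hence $|\Psi|\le\epsilon^{c/\log R}$ for $|z-z_0|\le\kappa/2$. A bounded number of applications of the three-circles theorem, with radii $\kappa/4,\kappa/2,\kappa$, extends the bound to $[0,2\pi]$. We choose $C_1$ so that the final exponent is at least $3/k$.

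Now let the pair be aligned and audible. By (12) and Lemma 4.5, $d_{xy}\le d_+r+1$ at the grid points of the cell. So $a_1$ and $b_1$ are $O(R)$ hops apart, and $|\psi'|\le CR$ on $\Omega$. After adding a constant in $2\pi\mathrm i\mathbb Z$ to $\psi$, we have $|\psi|\le CR$ on $\Omega$ and, at the grid points of $I$,
$$|\log\hat Z-\psi-\chi(1,\omega)|\le\eta/10,\qquad\text{where }\ \chi(\tau,z):=\log\sum_{a,b}\theta_a\theta'_be^{-\tau\varepsilon_{ab}(z)}. \tag{14}$$

Expand $\chi(\tau,z)=\sum_{j\ge1}\chi_j(z)\tau^j$. Each $\chi_j$ is a polynomial in the $\varepsilon_{ab}$, and so is analytic on all of $\Omega$. Let $m(z)=\max_{a,b}|\varepsilon_{ab}(z)|$. For $|\tau|m(z)\le1/2$, the sum in (14) is within $e^{1/2}-1$ of $1$, and so $|\chi|\le2$. Cauchy's estimate gives $|\chi_j(z)|\le2(2m(z))^j$.

We have $2m\le18\Gamma\le\Lambda$ on $\Omega$, and $2m\le18\Gamma\zeta\le\Lambda^{-k}$ on $[0,2\pi]$. Thus $G_*:=\sum_{j\le k}\chi_j$ satisfies
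$$\sup_\Omega|G_*|\le4\Lambda^k,\qquad \sup_{[0,2\pi]}|G_*|\le72\Gamma\zeta,\qquad \sup_{[0,2\pi]}|\chi(1,\cdot)-G_*|\le4\Lambda^{-k(k+1)}\le\frac\eta{10}.$$
By (i) and (6), the truncations of $\psi$ and $G_*$ satisfy (9) with a margin.

Let $(F,G)$ be any solution, and put $\Psi=F+G-\psi-G_*$. Then $|\Psi|\le2\Lambda^{k+1}$ on $\Omega$, and $|\Psi|\le2\eta$ at the grid points of $I$. Since $|\Psi'|\le C\Lambda^{k+1}$ on $I$ and the mesh is at most $\eta^2$, we have $|\Psi|\le3\eta$ on all of $I$. By (ii),
$$|\Psi|\le2\Lambda^{k+1}(3\eta)^{3/k}\le6\Lambda^{1-2k}\le\zeta\qquad\text{on }[0,2\pi].$$
Hence $|F-\psi|\le\zeta+172\Gamma\zeta$ on $[0,2\pi]$. On $\Omega$ we have $|F-\psi|\le2R^4\le\Gamma$. ∎

**Proof of Lemma 4.7.** Suppose that Step 5 creates a record. One of the four pairs is aligned, and by Lemma 4.6 its solution has real part $-d_{xy}+o(1)$ everywhere on $[0,2\pi]$. Suppose that another pair were not aligned. Then (12), Lemma 4.5 and (9) would give $\mathrm{Re}\,F_{ij}\ge-d_{xy}+2d_--o(1)$ at the grid points of its cell, and the agreement test would fail.

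So $(A_1,B_1)$ is aligned, which implies $\ell_{a_1b_1}=\psi-d_{a_1x}-d_{b_1y}$. The new record has error at most $205\Gamma\le R\Gamma$.

In Step 6, the test implies $d_{ab'}+d_{a'b}>d_{aa'}+d_{bb'}$ at $\omega=0$. By the four-point condition, an edge separates $\{a,a'\}$ from $\{b,b'\}$. Hence $\ell_{ab}=\ell_{ab'}+\ell_{a'b}-\ell_{a'b'}$ at every frequency. Each sweep at most triples the error, and $3^{\lceil\log_22R\rceil}\le R^2$. ∎

**Proof of Lemma 4.8.** The proof has three parts.

*Array gain.* Let $u$ be a child of $x$. Let $A\subseteq\mathcal O_u$ be an array at $x$ that contains every node of $\mathcal O_u$ within $R_0$ hops of $u$. We claim that
$$\hat E(A,I)\le C/s_u(\omega)\qquad\text{for all }\omega\in I. \tag{15}$$
At the frequency $\omega$, define $P=(e^{-d_{aa'}})$ and $g=(e^{-d_{ax}})$, indexed by $\mathcal O_u$. Put $\beta=P^{-1}g$ and $s=g^{\mathsf T}\beta=e^{-2d_{xu}}s_u$.

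The vector $\beta$ consists of regression coefficients in a real Gaussian tree with positive correlations. The precision matrix of such a tree has nonpositive off-diagonal entries, and this property passes to Schur complements. So $\beta\ge0$, and $P\beta=g$ then gives $\beta_a\le g_a$.

The probability vector $\theta_a=\beta_ag_a/s$ satisfies $(Q\theta)_a=1/s$ for all $a$, where $Q_{aa'}=P_{aa'}/(g_ag_{a'})$. Its mass beyond $R_0$ hops from $u$ is at most $pe^{-2d_-R_0}/s$.

Define a *short descent* from a node as follows: move to a child with the fewest measured descendants, and repeat until a measured node is reached. Each move at least halves $|\mathcal O_v|$, so there are at most $\log_2p$ moves. Thus $s\ge e^{-2d_+(1+\log_2p)}$, and for large $C_0$ the distant mass is at most $1/2$. Restrict $\theta$ to $A$ and renormalize. Since $\hat Q\le CQ$ entrywise on $A$, (15) follows.

*Pairs found by Step 5.* Call $v$ *big* if $|\mathcal O_v|>n$. Let $\mathcal O^*$ be the set of measured nodes that are big or lie within $R$ hops of a big ancestor. Let $\mathcal P$ be the set of pairs of distinct nodes of $\mathcal O^*$ whose lowest common ancestor $w$ has $n<|\mathcal O_w|\le2^\lambda n$. For such a pair, the big nodes on the path from $a$ to $b$ form a segment. Let $m(a,b)$ be their number. We show that Step 5 finds every pair in $\mathcal P$ with $m\le r-5$.

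We first build a junction with $a_1=a$. If $a$ is big or lies within two hops of a big ancestor, use $(a,a,a)$. Otherwise let $u$ be the highest ancestor of $a$ that is not big, and let $x$ be the child of $u$ above $a$. Choose the other two members as follows.

- If $x$ is measured, take $a_2=x$. Otherwise take the end of a short descent from a child of $x$ whose subtree does not contain $a$.
- If $u$ is measured, take $a_3=u$. Otherwise take the end of a short descent from a sibling of $x$.

Any two nodes of $\mathcal O_u$ within $R$ hops of $u$ form a known pair, by hypothesis. So this triple is a junction with median $x$, and it is not discarded.

In both cases, each array $A_i$ is either $\{x\}$ or satisfies the hypotheses of (15) for a child of $x$. So there is a node $u_i$, within three hops of the end of the big segment nearest $a$, such that $\hat E(A_i,I)\le C/s_{u_i}(\omega)$ whenever $\omega\in I$. Build a junction for $b$ in the same way, with nodes $v_j$.

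Since the common ancestor of $a$ and $b$ is big, all four pairs of arrays are aligned. Also $\mathrm{dist}(u_i,v_j)\le m+5\le r$, so by (4) some cell has $\hat E(A_i,I)\hat E(B_j,I)\le C/\xi_r$. This gives (8). By (12), $|Z|\ge(1-o(1))e^{-d_+r}$, so all four pairs are audible. By Lemma 4.6 their solutions exist and agree. Hence $(a,b)$ becomes known.

*Pairs found by Step 6.* We show by induction that after $j$ sweeps, every pair in $\mathcal P$ with $m\le2\lambda+4+2^j$ is known. The case $j=0$ holds because $2\lambda+5\le r-5$.

Let $(a,b)\in\mathcal P$ have $m>r-5$. Among three consecutive middle nodes of the big segment, choose two nodes $z,z'$ other than the lowest common ancestor, with $z$ nearer to $a$. Put $a'=z$ if $z$ is measured. Otherwise $z$ has a child off the path, and we let $a'$ be the end of a short descent from that child. This descent meets at most $\lambda$ big nodes. Define $b'$ from $z'$ in the same way.

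The other five pairs among $a,b,a',b'$ belong to $\mathcal P$. Each has at most $\max\{m/2+\lambda+2,\ 2\lambda+3\}$ big nodes on its path. If $m\le2\lambda+4+2^{j+1}$, all five are known after $j$ sweeps. The quantity tested in Step 6 has true value $2d_{zz'}\ge2d_-$, so the next sweep finds $(a,b)$.

Finally, every close pair of distinct nodes with $n<|\mathcal O_w|\le2^\lambda n$ lies in $\mathcal P$ and has $m\le2R+1$. The $\lceil\log_22R\rceil$ sweeps therefore find it. ∎

**Proof of Theorem 4.1.** By (6), condition (10) gives $L\ge C\eta^{-3}\xi_r^{-1}\log(1/\delta)$. The covariance matrix of the retained blocks differs from its block-diagonal part by at most $Cp\sqrt T\,e^{-cLM}$ in Frobenius norm. By (13), we may treat the blocks as independent at a cost of $\delta/2$ in probability.

Apply the proof of Lemma 4.5 to a single node with unit weight. It gives $|\hat\Phi_{aa}-\Phi_a|\le\eta$ for all $a$ on the grid, except with probability $\delta/(2T+2)$. By fact (i), Step 2 is then feasible, and its errors are at most $\Gamma_0$.

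The hypothesis of Lemma 4.8 holds initially with $n=1$. Apply Lemmas 4.5–4.8 to each round in turn. With total probability at least $1-\delta$, at the end all pairs within $R$ hops are known and all records have error at most $\Gamma_T$.

Short descents show that every node is the median of three measured nodes within $\log_2p+2$ hops of it. So every node is represented in Step 7. With true distances, the formula in that step equals $d_{xy}$, since $\Delta_{a_ib_j}\ge0$ with equality for some $i,j$. Each computed $\hat d_{xy}$ is therefore within $o(1)$ of $d_{xy}(0)$.

If $x$ and $y$ are equal or adjacent, then for large $C_0$ the nine cross pairs are within $R$ hops, so $\hat d_{xy}$ is computed. Hence the classes are exactly the nodes of $\mathcal T$, and every edge receives a weight. Each non-edge is longer, by at least $d_-$, than every edge on its path. The minimum spanning tree is therefore $\mathcal T$. ∎

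**Proof of Theorem 4.2.** Choose siblings $u,v$ that minimize $J=\max_\omega s_us_v$. We first check that $J\le C\xi_2$. Two nodes within two hops are either siblings or comparable. If they are comparable and $z$ is the lower one, the product of their visibilities is at least $cs_z^2$. Either $z$ is measured and $s_z=1$, or $z$ has children $z',z''$ and $s_z^2\ge cs_{z'}s_{z''}$. In all cases the maximum over $\omega$ is at least $cJ$.

Let $w$ be the parent of $u$ and $v$. The second network is defined as follows.

- Suppose that $w$ is hidden and has no other child. Delete $w$, and attach each $j\in\{u,v\}$ to the parent of $w$, with filter $H_jH_w$ and noise PSD $S_j+|H_j|^2S_w$.
- Otherwise, give $w$ a new hidden child, with constant gain $\beta=(1-1/K)^{1/2}$ and white noise of power $1/(2K)$. Attach each $j\in\{u,v\}$ to the new node, with filter $H_j/\beta$ and noise PSD $S_j-|H_j|^2/(2K\beta^2)$.

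In both cases the new network lies in $\mathfrak N(p+1,K')$ and has a different topology. The only effect on the measurements is that the cross PSD of the signals entering $u$ and $v$ changes by a function $\vartheta(\omega)$ with $|\vartheta|\le C$.

Let $b_u=(H_{u\to a})_{a\in\mathcal O_u}$, extended by zeros to $\mathcal O$. Let $B_u$ be the corresponding operator from $\ell^2(\mathbb Z)$ to the observed samples. Write $\mathsf M(\cdot)$ for a Fourier multiplier. The covariance matrices of the data under the two networks satisfy
$$\Sigma'-\Sigma=Y+Y^{\mathsf T},\qquad Y=B_u\mathsf M(\vartheta)B_v^{\mathsf T}.$$

Write $\Phi_{\mathcal O_u}=\Phi_ub_ub_u^*+\Psi$, where $\Psi\succeq0$ comes from the noises strictly below $u$. Keeping only the noises at and below $u$, and then using the definition of $s_u$, we get
$$\Phi_{\mathcal O}\succeq S_ub_ub_u^*+\Psi\succeq\frac{S_u}{\Phi_u}\Phi_{\mathcal O_u}\succeq\frac{b_ub_u^*}{Ks_u}. \tag{16}$$
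Hence $B_u\mathsf M(1/s_u)B_u^{\mathsf T}\preceq K\Sigma$. Equivalently, $\Sigma^{-1/2}B_u=D_u\mathsf M(\sqrt{s_u})$ for an operator $D_u$ of norm at most $\sqrt K$. The same holds for $v$. It follows that
$$\tilde Y:=\Sigma^{-1/2}Y\Sigma^{-1/2}=D_u\,\mathsf M(\vartheta\sqrt{s_us_v})\,D_v^{\mathsf T}$$
has operator norm at most $C\sqrt J$.

By Lemma 3.1, removing the input times outside $[-C\log p,\,N-1]$ changes $\Sigma^{-1/2}B_u$ by at most $1/p$ in Frobenius norm. So $\tilde Y$ is within $C/p$, in that norm, of a matrix of rank at most $N+C\log p$. Therefore
$$\|\tilde Y\|_F^2\le C(N+C\log p)J+C/p^2.$$
An estimator that is correct with probability $3/4$ on both networks forces $d_{TV}\ge1/2$. By (13), this requires $N\ge c/J-C\log p$. ∎

**Proof of Corollary 4.3.** The functions $\Phi_u$ and $S_z$ in (3) lie between two positive constants.

(a) If $\omega_0$ is the common peak, (3) gives $s_u(\omega)\le Cs_u(\omega_0)$ for all $u$ and $\omega$. So
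$$\xi_r\ge\min_us_u(\omega_0)^2\ge c\min_u\max_\omega s_u(\omega)^2\ge c\,\xi_2.$$

(b) Let $u$ have height $m<D$. By the Cauchy–Schwarz inequality, uniform weights minimize $\sum_z|\sum_{a\in\mathcal O_z}\theta_a|^2$ on every level at once. So by (3), $1/s_u$ is within constant factors of
$$\sum_{j=0}^m\ \prod_{i=j+1}^m(b_iG_i^2)^{-1}.$$
This sum is within a factor $D\le\log_2p$ of its largest term. If $v$ is at most $r$ levels higher than $u$, then $v$ has a descendant of height $m$, and so $s_v\ge ce^{-2d_+r}s_u$. Thus both $1/\xi_2$ and $1/\xi_r$ are given by (11). ∎

**Proof of Corollary 4.4.** Take a layered binary tree of depth $3m$ with unit white noises. In the bottom, middle and top thirds, use the filters
$$2^{-1/2}\exp\big(\tfrac16e^{-\mathrm i\omega}-\tfrac1{12}\big),\qquad 2^{-1/2}e^{1/4},\qquad 2^{-1/2}\exp\big(-\tfrac16e^{-\mathrm i\omega}-\tfrac1{12}\big).$$
These satisfy (2) for an absolute constant $K$. The corresponding values of $\log(2G_i^2)$ are
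$$\tfrac13\cos\omega-\tfrac16,\qquad \tfrac12,\qquad -\tfrac13\cos\omega-\tfrac16.$$
In (11), choose $\omega=0$ for heights up to $2m$, and $\omega=\pi$ for greater heights. Every product is then at most $1$, so $p^{o(1)}$ samples suffice.

Now fix $\omega$. If $\cos\omega\le0$, the nodes of height $m$ have $s_u(\omega)\le Ce^{-m/6}$. If $\cos\omega\ge0$, the same bound holds at height $3m-1$. Take siblings $u,v$ at that height, and build the second network as in the proof of Theorem 4.2. By (16), for $n$ independent vectors the squared Frobenius norm in (13) is at most $Cn\,s_u(\omega)s_v(\omega)$. Hence $n\ge ce^{m/3}\ge cp^{1/(9\log2)}\ge cp^{0.16}$. ∎
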